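# A Lévy inequality for integrated empirical processes with applications to the stop-loss distance

Claude

*Autonomous unpublished manuscript*

We compare the $r$-fold (reverse) integrated empirical process with its value at the origin, which is a multiple of the error of the $r$th sample moment. Consider an i.i.d. sample from a nonnegative random variable with a finite moment of order $r\ge1$. We prove that the probability that the empirical stop-loss transform of order $r$ exceeds the true one by more than $\varepsilon\ge0$ *somewhere* is at most $4.83$ times the probability that it does so *at the origin*. This holds for every sample size and every $\varepsilon$. For $r=1$, the best constant, which we do not determine, is at least $3$. No such inequality holds for lower deviations, for $r<1$, or for non-identically distributed observations. To treat two-sided deviations when $r=1$, we write the process as an average of a martingale. For finite variance, this gives optimal distribution-free tail bounds for the supremum of the standardized Gaussian limit. For infinite variance in the domain of attraction of the normal law, the studentized stop-loss distance converges in distribution to the maximal modulus of Brownian motion.

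*Keywords:* Feige's inequality; FKG inequality; integrated Brownian bridge; integrated empirical process; maximal inequalities; order statistics; stop-loss distance; stop-loss order

## 1. Introduction

Maximal inequalities reduce questions about a whole trajectory to questions about one random variable. The model is Lévy's inequality: a symmetric random walk crosses a level with at most twice the probability that it ends above that level. Since the level does not change, every tail estimate for the endpoint carries over to the maximum. In this paper we find a principle of this kind for integrated empirical processes, which in general have neither symmetry nor independent increments.

In what follows, $X$ is a nonnegative random variable with distribution function $F$ and finite mean $\mu$. The variables $X_1,\dots,X_n$ are independent copies of $X$, with empirical distribution function $\mathbb F_n$ and mean $\bar X_n$. For real $r\ge1$ with $\mathrm EX^r<\infty$, the *$r$-fold (reverse) integrated empirical process* is

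$$
\mathbb I_n^{[r]}(t):=\frac{\sqrt n}{\Gamma(r)}\int_t^\infty (x-t)^{r-1}\big(\mathbb F_n(x)-F(x)\big)\,\mathrm dx,\qquad t\ge0 .
$$

It is convenient to change its sign and scale, and to work with

$$
\mathbb D_n^{[r]}(t):=\frac1n\sum_{i=1}^n(X_i-t)_+^r-\mathrm E(X-t)_+^r=-\frac{\Gamma(r+1)}{\sqrt n}\,\mathbb I_n^{[r]}(t).
$$

We drop the superscript when $r=1$. Thus $\mathbb D_n=\pi_n-\pi$, where $\pi(t):=\mathrm E(X-t)_+$ is the *stop-loss transform* and $\pi_n$ is its empirical version. The norm $\|\mathbb D_n\|_\infty$ is the *stop-loss distance* between $\mathbb F_n$ and $F$, and $\mathbb D_n(0)=\bar X_n-\mu$.

Cárcamo [5] characterized the weak convergence of $\mathbb I_n^{[r]}$ in $L^p$ for $1\le p<\infty$. For $p=\infty$, he gave a sufficient Lorentz condition and noted that $\mathrm EX^{2r}<\infty$ is necessary ([5], Remark 6). This necessary condition is imposed by the single point $t=0$. It is also sufficient, because the functions $x\mapsto(x-t)_+^r$ have nested subgraphs and envelope $x^r$ (see van der Vaart and Wellner [20], Theorems 2.5.2 and 2.6.7). The origin therefore decides whether the whole process converges uniformly.

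We ask whether the origin also decides the size of each deviation probability, for a fixed sample size and an arbitrary distribution. Our main result says that it does for upper deviations: for all $n\in\mathbb N$ and $\varepsilon\ge0$,

$$
\mathrm P\big(\mathbb D_n^{[r]}(0)>\varepsilon\big)\le \mathrm P\Big(\sup_{t\ge0}\mathbb D_n^{[r]}(t)>\varepsilon\Big)\le 4.83\,\mathrm P\big(\mathbb D_n^{[r]}(0)>\varepsilon\big). \tag{1}
$$

Comparisons with the origin are useful in at least three settings.

1. *Risk measures*: By (1), any upper tail bound for the sample mean, multiplied by $4.83$, holds simultaneously for all stop-loss premiums. A similar statement holds for expected shortfalls at all levels.

2. *Stochastic orderings*: The case $r=1$, $\varepsilon=0$ gives, up to an absolute factor, the probability that $\mathbb F_n$ is not below $F$ in the stop-loss order.

3. *Confidence bands*: Statistics based on $\pi_n$ are not distribution-free and are usually calibrated by resampling (see Baringhaus and Grübel [2]). A two-sided asymptotic counterpart of (1) gives a band for $\pi$ that uses only a normal quantile and the sample variance.

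Earlier deviation bounds for empirical risk measures rest on the Dvoretzky–Kiefer–Wolfowitz inequality (Thomas and Learned-Miller [19]), on the Wasserstein distance (Prashanth and Bhat [17]), or on entropy estimates (Bartl and Tangpi [3]). General inequalities for unbounded empirical processes, such as those of Marchina [13], also apply. These results need boundedness or extra integrability, and they bound the probability by an explicit function that is not, for every $F$, of the right order.

The closest tool that we know is Doob's inequality for associated variables, due to Newman and Wright [15]. As $t$ decreases, the increments of $\mathbb D_n$ are centered nondecreasing functions of the sample, and their theory gives

$$
\mathrm P\Big(\sup_{t\ge0}\mathbb D_n(t)>\varepsilon\Big)\le\inf_{y<\varepsilon}\frac{\mathrm E(\bar X_n-\mu-y)_+}{\varepsilon-y}. \tag{2}
$$

The right-hand side of (2) can exceed $\mathrm P(\bar X_n-\mu>\varepsilon)$ by an arbitrarily large factor, and it is trivial for $\varepsilon=0$. Association alone cannot give (1), which fails for independent observations with different laws. Our proof combines Feige's inequality with an estimate of the overshoot of uniform order statistics at a first passage time. Conversely, (1) implies an inequality of Feige's type (Remark 2).

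Section 2 collects the auxiliary results. In Section 3, we prove (1), bound the best constant from below, and obtain a martingale representation that handles two-sided deviations. Section 4 deals with the Gaussian limit. Section 5 contains the applications, including a limit theorem under infinite variance (for heavy-tailed limit theory of the related integrated quantile process, see [22]). We end with remarks on two samples and on the best constant.

## 2. Definitions and auxiliary results

The first lemma reduces every order $r\ge1$ to $r=1$.

**Lemma 1.** *For $r\ge1$ and $t\ge0$, there is a probability measure $\rho$ on $[0,\infty)$ such that $(x-t)_+^r=\int(x^r-s)_+\,\rho(\mathrm ds)$ for all $x\ge0$.*

**Proof.** For $t=0$, take the point mass at $0$. For $t>0$, the function $y\mapsto(y^{1/r}-t)_+^r$ vanishes on $[0,t^r]$. Its derivative on $(t^r,\infty)$ is $(1-ty^{-1/r})^{r-1}$, which is nondecreasing and tends to $1$. Its right derivative is therefore the distribution function of a probability measure $\rho$, and integration gives the formula. □

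Next, we express the supremum of $\mathbb D_n$ through order statistics. Fix $n$ and let $Q(u):=F^{-1}(1-u/n)$ for $0<u<n$. This function is nonincreasing. We may assume that $X_i=Q(U_i)$, where $U_1,\dots,U_n$ are independent and uniform on $(0,n)$. Their order statistics are denoted by $U_{(1)}<\dots<U_{(n)}$, and $U_{(0)}:=0$. We set

$$
a_k:=\int_{k-1}^kQ(u)\,\mathrm du,\qquad S_k:=\sum_{i=1}^k\big(Q(U_{(i)})-a_i\big),\qquad S_0:=0 .
$$

**Lemma 2.** *We have $n\,\mathbb D_n(0)=S_n$ and $n\sup_{t\ge0}\mathbb D_n(t)=\max_{0\le k\le n}S_k$.*

**Proof.** The first equality is clear. Since $n\pi(t)=\int_0^n(Q(u)-t)_+\,\mathrm du$, we have the standard duality formula

$$
\int_0^sQ(u)\,\mathrm du=\inf_{t\ge0}\{st+n\pi(t)\},\qquad 0\le s\le n. \tag{3}
$$

Indeed, "$\le$" is immediate. Equality is obtained at $t=Q(s)$ if $0<s<n$, at $t=0$ if $s=n$, and as $t\to\infty$ if $s=0$. On the other hand,

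$$
n\pi_n(t)=\max_{0\le k\le n}\Big\{\sum_{i=1}^kQ(U_{(i)})-kt\Big\}.
$$

Subtract $n\pi(t)$, take the supremum over $t$, and use (3) with $s=k$. □

We need two known inequalities. The first is a version of Feige's inequality [7] due to Fu *et al.* ([10], Theorem 1.1), who build on Vlassis and Thomas [21]. See also Nie and Wei [16], Ling [12], and Milojević and Sudakov [14].

**Lemma 3.** *If $Z_1,\dots,Z_m$ are independent nonnegative random variables with mean $1$, and $0<d\le1$, then*

$$
\mathrm P(Z_1+\dots+Z_m<m+d)\ge d\,(1+d/m)^{-m}.
$$

For $\delta>0$, we write $\beta_m(\delta)$ for the right-hand side with $d=\delta\wedge1$. The function $\beta_m$ is nondecreasing, and $\beta_m(\delta)\ge\delta e^{-\delta}$ for $\delta\le1$.

The second is the FKG inequality for densities (see Karlin and Rinott [11]). Here $\vee$ and $\wedge$ act coordinatewise.

**Lemma 4.** *Let $\mathbf U$ have a density $f$ on a product of intervals such that $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ for all $x,y$. If $g$ and $h$ are bounded, measurable and nonincreasing in each coordinate, then $\mathrm E[g(\mathbf U)h(\mathbf U)]\ge\mathrm Eg(\mathbf U)\,\mathrm Eh(\mathbf U)$.*

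Finally, let

$$
L(t):=\mathrm E(X\wedge t)^2=2\int_0^tx\,\mathrm P(X>x)\,\mathrm dx .
$$

A non-degenerate $X$ is in the domain of attraction of the normal law if and only if $L$ is slowly varying at infinity (see Feller [9], Section XVII.5). When $\mathrm EX^2=\infty$, the function $L$ is continuous and strictly increasing from $0$ to $\infty$. For $b>0$ and $u\in[0,1]$, we then define $t_b(u)\in[0,b]$ and $\xi_b(u)$ by

$$
L\big(t_b(u)\big)=(1-u)L(b),\qquad \xi_b(u):=\big(X\wedge b-t_b(u)\big)_+ .
$$

**Lemma 5.** *Assume that $\mathrm EX^2=\infty$ and $L$ is slowly varying. Then*

$$
t^2\,\mathrm P(X>t)=o\big(L(t)\big)\quad\text{and}\quad t\,\pi(t)=o\big(L(t)\big),\qquad t\to\infty. \tag{4}
$$

*Moreover, $\operatorname{Cov}(\xi_b(u),\xi_b(v))/L(b)\to u\wedge v$ as $b\to\infty$, for all $u,v\in[0,1]$.*

**Proof.** The first relation in (4) follows from $L(t)-L(t/2)\ge\frac34t^2\mathrm P(X>t)$. The second follows from the first by integration and Karamata's theorem. For $s\le t\le b$,

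$$
\mathrm E\big[(X\wedge b-s)_+(X\wedge b-t)_+\big]=\int_t^b(2x-s-t)\,\mathrm P(X>x)\,\mathrm dx .
$$

Hence the covariance of these two variables differs from $L(b)-L(t)$ by at most $2t\pi(t)+\mu^2$. By (4) and $L(b)\to\infty$, this error is $o(L(b))$ uniformly in $t\le b$. □

## 3. Maximal inequalities for integrated empirical processes

The two signs of the deviation behave differently, so we treat upper deviations first.

### 3.1. Upper deviations

**Theorem 1.** *Let $r\ge1$ and $\mathrm EX^r<\infty$. For every $n\in\mathbb N$ and $\varepsilon\ge0$,*

$$
\mathrm P\Big(\sup_{t\ge0}\mathbb D_n^{[r]}(t)>\varepsilon\Big)\le C\,\mathrm P\Big(\frac1n\sum_{i=1}^nX_i^r-\mathrm EX^r>\varepsilon\Big),\qquad C:=\frac{e}{6-2e}=4.824\ldots \tag{5}
$$

**Proof.** By Lemma 1, each $\mathbb D_n^{[r]}(t)$ is an average of values of the process $\mathbb D_n$ built from $X_1^r,\dots,X_n^r$. It is thus enough to consider $r=1$. Put $\lambda:=n\varepsilon$ and $\tau:=\min\{k:S_k>\lambda\}$, with $\min\varnothing=\infty$. By Lemma 2, it suffices to prove that

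$$
\mathrm P(\tau=k,\ S_n>\lambda)\ge C^{-1}\,\mathrm P(\tau=k),\qquad k=1,\dots,n. \tag{6}
$$

This is trivial for $k=n$. We fix $k<n$ and set

$$
m:=n-k,\qquad \delta:=k-U_{(k)} .
$$

On $\{\tau=k\}$ we have $S_k>S_{k-1}$. Hence $Q(U_{(k)})>a_k\ge Q(k)$, and so $\delta>0$. The chance of ending above $\lambda$ may be tiny when the overshoot $\delta$ is small. We first quantify this chance, and then show that conditioning on $\{\tau=k\}$ cannot force $\delta$ to be small.

*Step 1: After the first passage.* Condition on $U_{(1)},\dots,U_{(k)}$, on the event $\{\tau=k\}$. The remaining points are distributed as the ordered values of independent uniform variables $V_1,\dots,V_m$ on $(k-\delta,n)$, an interval of length $m+\delta$. Let $Z_i:=Q(k)-Q(V_i\vee k)\ge0$, and let $z$ be their common conditional mean. Then

$$
Q(V_i)\ge Q(k)-Z_i,\qquad (m+\delta)z=mQ(k)-\int_k^nQ(u)\,\mathrm du .
$$

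Consequently,

$$
S_n-S_k=\sum_{i=1}^mQ(V_i)-\int_k^nQ(u)\,\mathrm du\ge(m+\delta)z-\sum_{i=1}^mZ_i .
$$

If $z>0$, Lemma 3 applied to the variables $Z_i/z$ shows that $S_n\ge S_k$ with conditional probability at least $\beta_m(\delta)$. If $z=0$, this probability is $1$. Therefore,

$$
\mathrm P(\tau=k,\ S_n>\lambda)\ge\mathrm E\big[\beta_m(\delta)I_{\{\tau=k\}}\big]. \tag{7}
$$

(A similar shift by an extreme value links such inequalities to fractional matchings; see Alon *et al.* [1] and [14].)

*Step 2: The last excursion.* The event $\{\tau=k\}$ is not monotone in the sample. We split it into pieces on which it becomes monotone. For $0\le l<k$, let

$$
E_l:=\{\tau>l,\ U_{(l)}\le l\},\qquad R_l:=\{U_{(i)}>i\text{ for }l<i<k,\ U_{(k)}<k\}.
$$

If $U_{(i)}>i$, then $Q(U_{(i)})\le a_i$, that is, $S_i\le S_{i-1}$. Hence $\tau\ge k$ on $E_l\cap R_l$. Splitting according to the last index $l<k$ with $U_{(l)}\le l$, which exists because $U_{(0)}=0$, we obtain the disjoint union

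$$
\{\tau=k\}=\bigcup_{l=0}^{k-1}E_l\cap R_l\cap\{S_k>\lambda\}. \tag{8}
$$

Fix $l$ and values $u_1,\dots,u_l$ of $U_{(1)},\dots,U_{(l)}$ for which $E_l$ occurs, with $u_0:=0$. Write $\mathrm P'$ and $\mathrm E'$ for probability and expectation given these values and $R_l$. Under $\mathrm P'$, the vector $(U_{(l+1)},\dots,U_{(k)})$ has a density proportional to $(n-u_k)^m$ on the set

$$
\{u_l<u_{l+1}<\dots<u_k<k,\ \ u_i>i\text{ for }l<i<k\}. \tag{9}
$$

This set is closed under $\vee$ and $\wedge$, and on it the density depends on one coordinate only. So the hypothesis of Lemma 4 holds on $(0,k)^{k-l}$. Both $\beta_m(\delta)$ and $I_{\{S_k>\lambda\}}$ are nonincreasing functions of the vector, whence

$$
\mathrm E'\big[\beta_m(\delta)I_{\{S_k>\lambda\}}\big]\ge\mathrm E'\beta_m(\delta)\cdot\mathrm P'(S_k>\lambda). \tag{10}
$$

The law of $\delta$ under $\mathrm P'$ no longer involves $F$ or $\lambda$.

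*Step 3: The overshoot.* We claim that

$$
\mathrm E'\beta_m(\delta)\ge C^{-1}. \tag{11}
$$

If $l=k-1$, the density of $\delta$ is proportional to $(m+x)^m$ on $(0,k-u_l)$, and $k-u_l\ge1$. Thus $\delta$ is stochastically larger than a uniform variable on $(0,1)$, and

$$
\mathrm E'\beta_m(\delta)\ge\int_0^1xe^{-x}\,\mathrm dx=1-\frac2e>C^{-1}.
$$

Assume now that $j:=k-l-1\ge1$. For $y\ge j$, let $A_j(y)$ be the volume of the set $\{v_1<\dots<v_j<y,\ v_i>i\text{ for all }i\}$. From $A_0=1$ and $A_j(y)=\int_j^yA_{j-1}(v)\,\mathrm dv$, we get the classical ballot formula (compare Shorack and Wellner [18], Chapter 9)

$$
A_j(y)=\frac{(y-j)\,y^{j-1}}{j!}. \tag{12}
$$

We integrate out $u_{l+1},\dots,u_{k-1}$ in (9), using (12) with $y=u_k-l$. This shows that $\delta$ has a density on $(0,1)$ proportional to

$$
(1-x)\,(j+1-x)^{j-1}\,(1+x/m)^m .
$$

Put $h(x):=e^x(j+1-x)^{j-1}$. Since $\beta_m(x)(1+x/m)^m=x$ and $(1+x/m)^m\le e^x$ on $(0,1)$,

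$$
\mathrm E'\beta_m(\delta)\ge\frac{\int_0^1xe^{-x}\,h(x)(1-x)\,\mathrm dx}{\int_0^1h(x)(1-x)\,\mathrm dx}.
$$

The function $h$ is increasing on $(0,1)$, because $(\log h)'(x)=(2-x)/(j+1-x)$. So is $xe^{-x}$. By Chebyshev's integral inequality for the density $2(1-x)$, the last quotient is at least

$$
2\int_0^1x(1-x)e^{-x}\,\mathrm dx=\frac6e-2=C^{-1}.
$$

This proves (11).

We now insert (11) in (10), remove the conditioning, and sum over $l$ according to (8). The result is $\mathrm E[\beta_m(\delta)I_{\{\tau=k\}}]\ge C^{-1}\mathrm P(\tau=k)$. Together with (7), this gives (6). □

**Remark 1.** Applying Theorem 1 to $(X-s)_+$, we obtain, for every $s\ge0$,

$$
\mathrm P\Big(\sup_{t\ge s}\mathbb D_n^{[r]}(t)>\varepsilon\Big)\le C\,\mathrm P\big(\mathbb D_n^{[r]}(s)>\varepsilon\big).
$$

Thus the process is controlled on each half-line by its value at the left endpoint.

Lévy's constant $2$ is not admissible in (5). Let $C_n$ be the best constant for $r=1$ and sample size $n$, over all $F$ and $\varepsilon$. By Lemma 2, $C_1=1$.

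**Proposition 1.** *We have $C_2=3$ and, for every $n\ge2$,*

$$
C_n\ge\frac{n^n-(n-1)^{n-1}}{(n-1)^n}. \tag{13}
$$

*In particular, $\liminf_{n\to\infty}C_n\ge e$.*

**Proof.** Let $\eta>0$ be small and $K:=\eta^{-2}$. Put $s_k:=k-\eta$ for $1\le k<n$, and $s_n:=n-1+\eta$. Take $Q(u)=\sum_{k=1}^nK^kI_{\{u<s_k\}}$. With $N(s):=\#\{i:U_i<s\}$ and $t_k:=\sum_{j=k+1}^nK^j$, we have

$$
n\,\mathbb D_n(t_k)=\sum_{j=1}^kK^j\big(N(s_j)-s_j\big),\qquad k=1,\dots,n.
$$

Since $\eta\le|N(s_j)-s_j|\le n$, the last term determines the sign of this sum when $\eta$ is small. In particular, as $\eta\to0$,

$$
\mathrm P\big(\mathbb D_n(0)>0\big)=\mathrm P\big(N(s_n)=n\big)\to(1-1/n)^n .
$$

Also, $\sup_t\mathbb D_n(t)>0$ whenever $U_{(k)}<s_k$ for some $k<n$. By (12), the probability of the latter event tends to

$$
1-\frac{n!}{n^n}\int_{n-1}^nA_{n-1}(y)\,\mathrm dy=1-\frac{(n-1)^{n-1}}{n^n}.
$$

This proves (13), whose right-hand side equals $3$ for $n=2$.

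For the upper bound, let $n=2$ and $\lambda\ge0$. We have $p:=\mathrm P(X>a_1+\lambda)\le1/2$ and $q:=\mathrm P(X\ge a_2)\ge1/2$. Consider the event that one observation exceeds $a_1+\lambda$ and the other is at least $a_2$. It implies $S_2>\lambda$ and has probability $2pq-p^2\ge p/2$. The rest of $\{S_1>\lambda\}$ has probability $2p(1-q)\le p$. Hence

$$
\mathrm P(S_1\vee S_2>\lambda)\le\mathrm P(S_2>\lambda)+p\le3\,\mathrm P(S_2>\lambda).\qquad\square
$$

**Remark 2.** Inequality (5), with any constant $C$, implies an inequality of Feige's type. Let $Z,Z_1,\dots,Z_m$ be i.i.d. with values in $[0,c]$, and put $n=m+1$. Fix $\gamma>0$ and $M>(n+1)c+\gamma$, and set $\lambda=M-c-\gamma$. Let $X$ equal $M$ with probability $\eta$, and be distributed as $c-Z$ otherwise.

For small $\eta$, we have $S_1>\lambda$ as soon as some observation equals $M$. The event $S_n>\lambda$ requires such an observation. If there is exactly one, it also requires $\sum_{i\le m}Z_i<n\mathrm EZ+\gamma$ for the others. Dividing (5) by $n\eta$, and letting $\eta\to0$ and then $\gamma\to0$, we get

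$$
\mathrm P\big(Z_1+\dots+Z_m\le(m+1)\,\mathrm EZ\big)\ge1/C .
$$

**Remark 3.** The recent Lemma 3 affects only the value of $C$. Feige's original theorem [7] gives the lower bound $\min\{d/(1+d),1/13\}$ for the same probability, so $\beta_m$ can be replaced by $\frac1{13}I_{[1/12,\infty)}$. In both cases of Step 3, $\delta$ is stochastically larger than a variable with density $(1-x)e^{1-x}$ on $(0,1)$. Hence $\mathrm P'(\delta\ge1/12)\ge1-e^{11/12}/12>0.79$, and (5) follows with the constant $17$.

**Remark 4.** No universal constant exists in any of the following three situations.

(i) *Orders $0<r<1$.* Let $X$ be uniform on $\{1,3/2\}$. The error of the $r$th sample moment is always at most $1/4$. However, at $t=1$ the error of the empirical transform is $2^{-r-1}>1/4$ with probability $2^{-n}$.

(ii) *Different distributions.* Let $X_1$ be uniform on $\{2,3\}$, and let $X_2$ be an independent Bernoulli variable with mean $\eta\in(0,1)$. The sum $\sum_{i=1}^2[(X_i-t)_+-\mathrm E(X_i-t)_+]$ exceeds $(1-\eta)/2$ with probability $1/2$ at $t=2$, but with probability $\eta/2$ at $t=0$.

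(iii) *Lower deviations.* Let $X$ take the values $0,1,2$ with probabilities $\eta,1-2\eta,\eta$. With probability at least $1-2n\eta$, all the observations equal $1$. On this event, $\mathbb D_n(1)=-\eta$ and $\mathbb D_n(0)=0$.

### 3.2. Two-sided deviations

By Remark 4(iii), $\|\mathbb D_n\|_\infty$ cannot be compared with $|\bar X_n-\mu|$ level by level. It is nevertheless dominated, path by path, by the maximal function of a martingale that ends at $\bar X_n-\mu$.

Let $x_0:=\inf\{x:F(x)>0\}$ and $w(x):=\int_0^xF(y)\,\mathrm dy$. For $t>x_0$, the formula

$$
\nu_t(\mathrm dx):=\frac{w(t)F(x)}{w(x)^2}\,I_{\{x>t\}}\,\mathrm dx
$$

defines a probability measure, since $w'=F$ a.e. and $w(x)\to\infty$. For $x>x_0$, we set

$$
\mathbb M_n(x):=\frac1n\sum_{i=1}^n\Big(X_iI_{\{X_i>x\}}+\mathrm E(X\mid X\le x)\,I_{\{X_i\le x\}}\Big)-\mu .
$$

This is a right-continuous version of $\mathrm E(\bar X_n-\mu\mid X_1\vee x,\dots,X_n\vee x)$, so it is a martingale as $x$ decreases. For $n=1$, it is a reflected form of the martingale of Dubins and Gilat [6].

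**Theorem 2.** *If $\mathrm EX<\infty$, then*

$$
\mathbb D_n(t)=\int\mathbb M_n(x)\,\nu_t(\mathrm dx),\qquad t>x_0. \tag{14}
$$

*In particular, $\|\mathbb D_n\|_\infty\le\sup_{x>x_0}|\mathbb M_n(x)|$ and, for $0\le y<\varepsilon$,*

$$
\mathrm P\big(\|\mathbb D_n\|_\infty>\varepsilon\big)\le\frac{\mathrm E\big(|\bar X_n-\mu|-y\big)_+}{\varepsilon-y}. \tag{15}
$$

**Proof.** We have $\mathrm E(X\mid X\le x)=x-w(x)/F(x)$ and $x-\mu=w(x)-\pi(x)$. Therefore,

$$
\mathbb M_n(x)=\mathbb D_n(x)-\frac{w(x)}{F(x)}\big(\mathbb F_n(x)-F(x)\big).
$$

The function $\mathbb D_n$ is Lipschitz, with $\mathbb D_n'=\mathbb F_n-F$ a.e. It follows that $(\mathbb D_n/w)'=-\mathbb M_nF/w^2$ a.e. on $(x_0,\infty)$. Integrating over $(t,\infty)$ gives (14).

Almost surely, $\mathbb D_n$ is constant on $[0,x_0]$, so the pathwise bound follows by continuity. Finally, (15) is Doob's inequality for the submartingale $(|\mathbb M_n|-y)_+$. □

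## 4. The integrated $F$-Brownian bridge

Assume in this section that $0<\sigma^2:=\operatorname{Var}X<\infty$. As recalled in the Introduction, $\mathbb I_n$ then converges weakly in the uniform norm. Its limit is the *integrated $F$-Brownian bridge* $\mathbb I_F$, the centered Gaussian process with continuous paths and covariance $\operatorname{Cov}((X-s)_+,(X-t)_+)$ (see [5], Section 4, and [2]). By symmetry, $\sqrt n\,\mathbb D_n$ has the same limit.

The law of $\mathbb I_F/\sigma$ depends on $F$, but the law of its supremum varies only within narrow limits. We denote by $\mathbb W$ a standard Brownian motion on $[0,1]$, and by $\Phi$ the standard normal distribution function.

**Theorem 3.** *If $0<\sigma^2<\infty$, then, for every $x>0$,*

$$
1-\Phi(x)\le\mathrm P\Big(\sup_{t\ge0}\mathbb I_F(t)>\sigma x\Big)\le2\big(1-\Phi(x)\big),
$$

$$
2\big(1-\Phi(x)\big)\le\mathrm P\big(\|\mathbb I_F\|_\infty>\sigma x\big)\le\mathrm P\big(\|\mathbb W\|_\infty>x\big).
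$$

*For each $x$, none of the four bounds can be improved uniformly in $F$.*

**Proof.** The lower bounds come from $t=0$. They are attained when $X$ takes two values, because then $\mathbb I_F$ is $\mathbb I_F(0)$ times a deterministic function with values in $[0,1]$.

Let $v(y):=\mathrm E\,\mathbb M_1(y)^2/\sigma^2\in[0,1]$. By the martingale property,

$$
\mathrm E[\mathbb M_1(y)\mathbb M_1(y')]=\sigma^2\big(v(y)\wedge v(y')\big).
$$

By (14) and Fubini's theorem, the continuous centered Gaussian process

$$
\sigma\int\mathbb W\big(v(y)\big)\,\nu_t(\mathrm dy),\qquad t>x_0,
$$

has the covariance of $\mathbb I_F$, and hence its law. Its values lie between $\sigma\min\mathbb W$ and $\sigma\max\mathbb W$. As $\mathbb I_F$ is continuous and constant on $[0,x_0]$, both upper bounds follow, the first by the reflection principle. (The first can also be derived from Slepian's lemma.)

To see that they are optimal, take a variable as in Lemma 5, for instance one with tail $t^{-2}$, $t\ge1$. Let $F_b$ and $\sigma_b^2$ be the distribution function and the variance of its minimum with $b$. By Lemma 5, the finite-dimensional distributions of $u\mapsto\mathbb I_{F_b}(t_b(u))/\sigma_b$ converge to those of $\mathbb W$ as $b\to\infty$. It remains to take maxima over finer and finer grids in $[0,1]$. □

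In particular, for a fixed $F$ with finite variance and $\varepsilon=\sigma x/\sqrt n$, the constant in Theorem 1 for $r=1$ can asymptotically be replaced by $2$.

## 5. Applications to the estimation of stop-loss transforms

We begin with two finite-sample consequences of Theorem 1. For $0<\alpha\le1$, the *expected shortfall* is $\mathrm{ES}_\alpha(F):=\alpha^{-1}\int_{1-\alpha}^1F^{-1}(u)\,\mathrm du$. We write $\mathbb F_n\le_{\mathrm{sl}}F$ if $\pi_n\le\pi$ on $[0,\infty)$; this is the *stop-loss order*.

**Corollary 1.** *If $\mathrm EX<\infty$, then, for all $n\in\mathbb N$ and $\varepsilon\ge0$,*

$$
\mathrm P\Big(\mathrm{ES}_\alpha(\mathbb F_n)>\mathrm{ES}_\alpha(F)+\frac\varepsilon\alpha\ \text{ for some }\alpha\in(0,1]\Big)\le C\,\mathrm P(\bar X_n>\mu+\varepsilon),
$$

*and*

$$
\mathrm P(\bar X_n>\mu)\le\mathrm P(\mathbb F_n\not\le_{\mathrm{sl}}F)\le C\,\mathrm P(\bar X_n>\mu).
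$$

**Proof.** Formula (3), applied to $F$ and to $\mathbb F_n$, gives $\alpha(\mathrm{ES}_\alpha(\mathbb F_n)-\mathrm{ES}_\alpha(F))\le\sup_t\mathbb D_n(t)$. Theorem 1 then yields the first inequality. The second is (1) with $r=1$ and $\varepsilon=0$. □

**Remark 5.** It follows that $\mathrm P(\mathbb F_n\le_{\mathrm{sl}}F)\to1$ if and only if $\mathrm P(\bar X_n>\mu)\to0$. The latter happens in Feller's unfavorable "fair" games [8]. For such laws, with probability tending to one, the sample overestimates no stop-loss premium at all.

We turn to the studentized process. Let $\hat\sigma_n^2:=n^{-1}\sum_{i=1}^n(X_i-\bar X_n)^2$ and

$$
T_n^+:=\frac{\sqrt n}{\hat\sigma_n}\sup_{t\ge0}\mathbb D_n(t),\qquad T_n:=\frac{\sqrt n}{\hat\sigma_n}\|\mathbb D_n\|_\infty,
$$

both taken to be $0$ if $\hat\sigma_n=0$. When $0<\sigma^2<\infty$, these statistics converge in distribution to $\sup_t\mathbb I_F(t)/\sigma$ and $\|\mathbb I_F\|_\infty/\sigma$. Just beyond finite variance, the limits no longer depend on $F$, and they attain the upper bounds of Theorem 3.

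**Theorem 4.** *If $X$ is in the domain of attraction of the normal law and $\mathrm EX^2=\infty$, then*

$$
T_n^+\to_{\mathrm d}\max_{0\le u\le1}\mathbb W(u)\qquad\text{and}\qquad T_n\to_{\mathrm d}\|\mathbb W\|_\infty .
$$

**Proof.** For large $n$, choose $b_n\to\infty$ with $b_n^2=nL(b_n)$, and put $\mathbb H_n:=n\mathbb D_n/b_n$. By (4) and slow variation, for every $\eta>0$,

$$
n\,\mathrm P(X>\eta b_n)\to0,\qquad \mathrm E|\mathbb H_n(b_n)|\le\frac{2n\pi(b_n)}{b_n}\to0. \tag{16}
$$

The difference $\mathbb H_n(t_{b_n}(u))-\mathbb H_n(b_n)$ is a sum of $n$ independent copies of $(\xi_{b_n}(u)-\mathrm E\xi_{b_n}(u))/b_n$. This variable is bounded by $1$ in modulus and, for large $n$, exceeds $\eta$ in modulus only if $X>\eta b_n$. So Lindeberg's condition holds. By Lemma 5 and (16), the finite-dimensional distributions of $u\mapsto\mathbb H_n(t_{b_n}(u))$ converge to those of $\mathbb W$.

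We next control the oscillations. Inequality (15), applied to $(X-b_n)_+$ with $y=0$, and (16) show that $\sup_{t\ge b_n}|\mathbb H_n(t)|\to0$ in probability.

Fix $K\in\mathbb N$ and let $\theta_j:=t_{b_n}(j/K)$, so that $b_n=\theta_0>\dots>\theta_K=0$. For $t\in[\theta_j,\theta_{j-1}]$, the difference $\mathbb D_n(t)-\mathbb D_n(\theta_{j-1})$ is the value at $t-\theta_j$ of the process $\mathbb D_n$ associated with $(X\wedge\theta_{j-1}-\theta_j)_+$. The variables $\mathbb H_n(\theta_j)-\mathbb H_n(\theta_{j-1})$ have bounded second moments and converge in distribution to $\mathbb W(1/K)$. Hence (15) gives

$$
\limsup_{n\to\infty}\mathrm P\Big(\max_{1\le j\le K}\ \sup_{\theta_j\le t\le\theta_{j-1}}|\mathbb H_n(t)-\mathbb H_n(\theta_{j-1})|>2\eta\Big)\le\frac K\eta\,\mathrm E\big(|\mathbb W(1/K)|-\eta\big)_+ .
$$

The right-hand side tends to $0$ as $K\to\infty$. Approximating suprema by maxima over the grid (Billingsley [4], Theorem 3.2), we conclude that $\sup_t\mathbb H_n(t)\to_{\mathrm d}\max\mathbb W$ and $\|\mathbb H_n\|_\infty\to_{\mathrm d}\|\mathbb W\|_\infty$.

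It remains to check that $n\hat\sigma_n^2/b_n^2\to1$ in probability. The variable $b_n^{-2}\sum_i(X_i\wedge b_n)^2$ has mean $1$. Its variance is at most $\eta^2+n\mathrm P(X>\eta b_n)$ for every $\eta>0$, and so tends to $0$. By (16), the truncation has no effect with probability tending to one. Finally, $n\bar X_n^2/b_n^2=\bar X_n^2/L(b_n)\to0$ a.s. □

**Corollary 2.** *Let $X$ be non-degenerate and in the domain of attraction of the normal law, with finite or infinite variance. For $0<\alpha<1$, let $p_n$ be the probability that*

$$
|\pi_n(t)-\pi(t)|\le\Phi^{-1}(1-\alpha/4)\,\frac{\hat\sigma_n}{\sqrt n}\qquad\text{for all }t\ge0 .
$$

*Then $1-\alpha\le\liminf_np_n\le\limsup_np_n\le1-\alpha/2$.*

**Proof.** By Theorems 3 and 4, the limit of $T_n$ lies stochastically between $|\mathbb W(1)|$ and $\|\mathbb W\|_\infty$. Use the portmanteau theorem and the bound $\mathrm P(\|\mathbb W\|_\infty\ge x)\le4(1-\Phi(x))$. □

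For $\alpha=0.05$, the multiplier is about $2.24$. The band for the entire stop-loss transform is thus less than 15% wider than the usual interval for the mean alone.

## 6. Concluding remarks

*Two samples*: For two samples of equal size, symmetry is restored and the classical reflection argument suffices. Let $(X_1,\dots,X_n,Y_1,\dots,Y_n)$ be exchangeable and nonnegative, and put $G(t):=\sum_{i=1}^n[(X_i-t)_+-(Y_i-t)_+]$. Up to normalization, $\sup_tG(t)$ is the Kolmogorov–Smirnov type statistic of [2]. We have

$$
\mathrm P\Big(\sup_{t\ge0}G(t)>\lambda\Big)\le2\,\mathrm P\big(G(0)>\lambda\big),\qquad\lambda\ge0. \tag{17}
$$

To see this, condition on the pooled values $z_1\ge\dots\ge z_{2n}$, with ties ordered at random, and set $z_{2n+1}:=0$. The sample labels define a simple random walk bridge $(B_j)_{0\le j\le 2n}$. The function $G$ is piecewise linear, with

$$
G(z_{k+1})=\sum_{j=1}^kB_j(z_j-z_{j+1}).
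$$

At the first $k$ for which this sum exceeds $\lambda$, we have $B_k>0$. The sum then does not decrease until the bridge returns to zero, and its remaining increment is conditionally symmetric. This proves (17).

*The best constant*: Theorem 1 and Proposition 1 give $3\le\sup_nC_n\le e/(6-2e)$, and we have not closed this gap. The proof of Theorem 1 treats each last excursion separately, as if all of them could be of the least favorable type at once. We do not know whether (13) is an equality for $n\ge3$. If it were, the best constant would be $3$, and $C_n$ would tend to $e$.
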